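# On the Cost of a Stop-Gradient in Masked Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models (MDMs) can pass a hidden state between decoding steps and learn it by backpropagating through windows of $W$ steps. Madeira et al. (2026) bound the resulting excess KL divergence by a multiple of $(J/W-1)^2$, where $J$ is the number of steps, under contraction and a Polyak–Łojasiewicz condition. Their proof expands the gradient into products of Jacobians and sums those that truncation discards. We give a simpler proof of the same theorem, with the same constant. It rests on two facts: *i)* a contractive model remains contractive when a stop-gradient is inserted; and *ii)* in any contractive model, one stop-gradient changes the gradient by at most a fixed amount. It then suffices to count the stop-gradients, and the truncated gradient never has to be computed.

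## 1 Introduction

Masked diffusion models (Sahoo et al., 2024; Shi et al., 2024) produce a response by filling in its masked positions over a sequence of steps. Recent methods link these steps during training: by following the trajectory of the decoding policy (Kim et al., 2026); by handing a hidden state, the *carry*, to the next step (Jo et al., 2026); and by training that state with backpropagation through time (BPTT; Xia et al., 2026; Rozonoyer et al., 2026). Madeira et al. (2026) combine these ideas in PUMBA, which truncates BPTT every $W$ steps. Their main theorem controls the cost of this truncation.

**Proposition 1 (Informal).** *Suppose the carry is contractive. Wherever the truncated gradient is zero and a Polyak–Łojasiewicz (PL) inequality holds, the KL divergence from the data to the $J$-step sampler exceeds its infimum by at most a constant times $(J/W-1)^2$.*

The work in this theorem lies in comparing the truncated gradient with the full one. The original proof writes one Jacobian product for each step and each lag. It determines which lags survive at each position of a window, sets the first window aside, and evaluates two nested geometric series.

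We replace this calculation with a reduction to one stop-gradient (Section 3). A stop-gradient turns one carry update into a constant map, and constant maps are contractive. The hypothesis therefore survives each stop-gradient, so we can insert them one at a time and reuse a single estimate. The factor $J/W-1$ is the number of insertions. The proof uses only the chain rule and elementary inequalities. Appendix A covers the companion theorem on credit assignment and shows that the constant cannot be lowered.

## 2 Background

**Notation.** We work in the setting of Madeira et al. (2026). The vocabulary is finite and includes a mask token. For a fixed prompt, $p^\star$ is the data distribution on mask-free responses $\mathbf x$ of a fixed length, and $H(p^\star)$ is its entropy. Parameters lie in $\mathbb R^n$ and carries in a Euclidean space. We use Euclidean norms and the operator norms they induce.

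**Inference with a carry.** Given a partly masked response $\mathbf y$ and a carry $h$, the denoiser outputs a new carry and a token distribution $f^i_\theta(\cdot\mid\mathbf y,h)$ for each position $i$. Sampling begins with a fully masked $\mathbf y_0$ and $h_0=0$. Step $j$ applies the denoiser to $(\mathbf y_j,h_j)$, which yields $h_{j+1}$. It selects the set $S_j$ of the $u$ masked positions with the largest confidence $\max_v f^i_\theta(v\mid \mathbf y_j,h_j)$. Ties are resolved by index, and all masked positions are selected if fewer than $u$ remain. Independent draws from $f_\theta^i$ at these positions give $\mathbf y_{j+1}$. After $J$ steps the response is complete, and we call its law $p_\theta$.

**Assumption 1 (Denoiser).** Each $f^i_\theta(\cdot\mid\mathbf y,h)$ vanishes on the mask token and is positive elsewhere. For fixed $\mathbf y$, the outputs of the denoiser are real-analytic in $(\theta,h)$.

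**Training along a trajectory.** Teacher forcing on a response $\mathbf x$ runs the same procedure at parameter $\theta$, writing $x^i$ in place of each draw. Freeze the resulting $\mathbf y_j$ and $S_j$, and let the denoiser use a free parameter $\xi$. Step $j$ is then a pair of differentiable maps: the carry update $\phi_j(\xi,h)$ and the loss

$$
\ell_j(\xi,h)=-\sum_{i\in S_j}\log f^i_\xi(x^i\mid \mathbf y_j,h).
$$

We call any family of differentiable maps $(\phi_j,\ell_j)_{0\le j<J}$ a *chain*. Its carries and total loss are

$$
h_0(\xi)=0,\qquad h_{j+1}(\xi)=\phi_j\bigl(\xi,h_j(\xi)\bigr),\qquad F(\xi)=\sum_{j<J}\ell_j\bigl(\xi,h_j(\xi)\bigr).
$$

Write $F_{\mathbf x,\theta}$ for the total loss of the chain obtained from $(\mathbf x,\theta)$. The objective in the theorem of Madeira et al., denoted there by $\mathcal L_\infty=\widetilde{\mathcal L}$, is

$$
\mathcal L(\theta)=\mathbb E_{\mathbf x\sim p^\star}\bigl[F_{\mathbf x,\theta}(\theta)\bigr].
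$$

**Truncation.** A stop-gradient passes a value on while treating it as a constant. Thus, to *detach* $h_k$ at $\theta$ is to replace $\phi_{k-1}$ by the constant map with value $h_k(\theta)$, leaving all other maps unchanged. Let $W$ divide $J$. The truncated gradient $g_W(\theta)$ is obtained by detaching the $J/W-1$ carries $h_W,h_{2W},\dots,h_{J-W}$, differentiating the total loss at $\xi=\theta$, and averaging over $\mathbf x\sim p^\star$.

**Regular parameters.** A parameter $\theta$ is *regular* if, at each teacher-forced step of each $\mathbf x\in\operatorname{supp}p^\star$, the selected positions are strictly more confident than the other masked positions. Along the frozen trajectories, these are finitely many strict inequalities between continuous functions of $\xi$. They persist for $\xi$ near $\theta$, so the policy makes the same selections there, step by step. Hence $\mathcal L(\xi)=\mathbb E[F_{\mathbf x,\theta}(\xi)]$ near a regular $\theta$, and

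$$
\nabla\mathcal L(\theta)=\mathbb E_{\mathbf x\sim p^\star}\bigl[\nabla F_{\mathbf x,\theta}(\theta)\bigr]. \tag{2.1}
$$

## 3 Proving the Window Bound

### 3.1 Exact Likelihood via Teacher Forcing

We first identify the objective with the KL divergence, up to a constant. This identity is known (Turok et al., 2026; Madeira et al., 2026), and we include its proof.

**Proposition 2 (Likelihood identity).** *Under Assumption 1, $\mathcal L(\theta)=H(p^\star)+\mathrm{KL}(p^\star\Vert p_\theta)$ for all $\theta$.*

*Proof.* Tokens are never overwritten, so the sampler returns $\mathbf x$ exactly when all its draws agree with $\mathbf x$. Given agreement before step $j$, it is in the teacher-forced state, and step $j$ agrees with probability $e^{-\ell_j(\theta,h_j(\theta))}$. Thus $-\log p_\theta(\mathbf x)=F_{\mathbf x,\theta}(\theta)$. Average over $p^\star$. ∎

### 3.2 Detaching a Single Carry

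Fix constants $0\le\gamma<1$ and $C_h,C_L\ge0$. We say that a chain is *contractive at $\theta$* if, for every $j<J$,

$$
\|\partial_h\phi_j\|\le\gamma,\qquad \|\partial_\xi\phi_j\|\le C_h,\qquad \|\partial_h\ell_j\|\le C_L
\qquad\text{at the point }\bigl(\theta,h_j(\theta)\bigr).
$$

**Assumption 2 (Contractive carry).** For every $\theta$ and every $\mathbf x\in\operatorname{supp}p^\star$, the chain obtained from $(\mathbf x,\theta)$ is contractive at $\theta$.

**Proposition 3 (One stop-gradient).** *Take any chain that is contractive at $\theta$, and detach one carry $h_k$ at $\theta$. Then:*

*(i) the new chain is contractive at $\theta$, with the same constants;*

*(ii) the gradient of the total loss at $\theta$ changes by at most $B=C_LC_h/(1-\gamma)^2$ in norm.*

*Proof.* (i) The points $(\theta,h_j(\theta))$ do not move, and a constant map has zero derivatives.

(ii) In the given chain, let $V_j(\xi,h)$ be the loss of steps $j,\dots,J-1$ when step $j$ receives the carry $h$, with $V_J=0$. For $0\le j\le J$, set

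$$
a_j=\frac{\mathrm dh_j}{\mathrm d\xi}(\theta),\qquad b_j=\partial_hV_j\bigl(\theta,h_j(\theta)\bigr).
$$

Detaching $h_k$ subtracts $V_k(\xi,h_k(\xi))-V_k(\xi,h_k(\theta))$ from $F(\xi)$, so it subtracts $b_ka_k$ from the derivative at $\theta$. We have $a_0=0$ and $b_J=0$, and the chain rule gives

$$
a_{j+1}=\partial_\xi\phi_j+(\partial_h\phi_j)\,a_j,\qquad b_j=\partial_h\ell_j+b_{j+1}\,\partial_h\phi_j .
$$

Therefore $\alpha=\max_j\|a_j\|$ and $\beta=\max_j\|b_j\|$ satisfy

$$
\alpha\le C_h+\gamma\alpha,\qquad \beta\le C_L+\gamma\beta ,
$$

and $\|b_ka_k\|\le\beta\alpha\le B$. ∎

### 3.3 Composing the Estimates

**Definition 1 (PL inequality; see Karimi et al., 2016).** The objective satisfies the PL inequality at $\theta$ with constant $\mu>0$ if it is differentiable there and $\mathcal L(\theta)-\inf\mathcal L\le\|\nabla\mathcal L(\theta)\|^2/(2\mu)$.

**Theorem 1 (Window bound; Madeira et al., 2026, Theorem 1).** *Under Assumptions 1 and 2, suppose that $\theta_W$ is regular, that $g_W(\theta_W)=0$, and that $\mathcal L$ satisfies the PL inequality at $\theta_W$ with constant $\mu$. Then*

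$$
\mathrm{KL}(p^\star\Vert p_{\theta_W})-\inf_\theta\mathrm{KL}(p^\star\Vert p_\theta)\le\frac{B^2}{2\mu}\Bigl(\frac JW-1\Bigr)^2,
\qquad B=\frac{C_LC_h}{(1-\gamma)^2}.
$$

*Proof.* For each $\mathbf x\in\operatorname{supp}p^\star$, detach the $J/W-1$ carries one at a time. By Proposition 3, the chain stays contractive at $\theta_W$, and its gradient moves by at most $B$ each time. Averaging over $\mathbf x$ and using Eq. (2.1),

$$
\|\nabla\mathcal L(\theta_W)\|=\|\nabla\mathcal L(\theta_W)-g_W(\theta_W)\|\le B\Bigl(\frac JW-1\Bigr).
$$

By Proposition 2, the excess KL equals $\mathcal L(\theta_W)-\inf\mathcal L$. The PL inequality concludes the proof. ∎

The comparison with autoregressive models made by Madeira et al. follows at once. Suppose a reference model has KL error $\delta>\varepsilon^\star:=\inf_\theta\mathrm{KL}(p^\star\Vert p_\theta)$. Then $p_{\theta_W}$ has smaller error whenever $B(J/W-1)<\sqrt{2\mu(\delta-\varepsilon^\star)}$.

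**Scope of the argument.** The proof never uses where the stop-gradients are placed. Suppose the trajectory of $\mathbf x$ is detached at any $K(\mathbf x)$ carries, and let $g(\theta)$ be the resulting average gradient. At every regular $\theta$ satisfying the PL inequality, the same proof bounds the excess KL by

$$
\frac{\bigl(\|g(\theta)\|+B\,\mathbb E[K(\mathbf x)]\bigr)^2}{2\mu}.
$$

This covers windows that are unequal, depend on the sample, or do not divide $J$.

## 4 Related Work

**Training masked diffusion models along trajectories.** Teacher-forced progressive unmasking is due to Kim et al. (2026), and the hidden-state carry used by PUMBA to Jo et al. (2026). Relay (Rozonoyer et al., 2026) trains such a state by truncated BPTT and writes its gradient in adjoint form. DUEL (Turok et al., 2026) shows that a deterministic unmasking rule gives an exact likelihood along a single path. Madeira et al. (2026) prove that identity with a carry, as well as Theorem 1. We contribute a different proof of their theorem.

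**Derivatives of recurrent models.** The recursions for $a_j$ and $b_j$ are those of real-time recurrent learning (Williams and Zipser, 1989) and BPTT (Werbos, 1990). It is also known that truncation drops a term of the form $b_ka_k$: synthetic gradients are designed to estimate it (Jaderberg et al., 2017). Changing one component at a time is the standard hybrid argument (Goldwasser and Micali, 1984). We connect these tools through Proposition 3(i), which lets one estimate serve for every intermediate chain.

**Bias of truncated BPTT.** Miller and Hardt (2019) and Aicher et al. (2019) control truncation error through geometric decay in the lag. Pethick (2026, Lemma A.1) gives an estimate of this kind for forward sensitivities, which includes our bound on $\alpha$. Schiller and Müller (2026) bound the adjoints, including our $\beta$, and pass from gradient error to an optimality gap under a PL condition. These analyses track how errors decay with distance, which our proof does not need. Appendix B compares the nearest arguments in more detail.

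## 5 Conclusion

We prove the window bound of Madeira et al. (2026) by reducing it to a single stop-gradient. The proof accounts for each part of the bound. The constant $B$ is a bound on the sensitivity of a carry to the parameters, times a bound on the sensitivity of the remaining loss to that carry. The factor $J/W-1$ counts the detached carries.

**Limitations and Future Work.** The theorem retains the idealizations of the original. Training and inference share a reveal rule, only revealed positions enter the loss, and all windows are evaluated at one parameter. Contraction and the PL inequality are assumed. We do not analyze updates made after every window, or decoding with a different $u$.

## Appendix A Additional results

The proof of Theorem 1 does not use this appendix.

### A.1 Credit assignment

Madeira et al. pair the window bound with a qualitative description of which steps a loss can reach. For completeness, we prove it in our notation. The argument is essentially theirs.

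**Theorem 2 (Credit assignment; Madeira et al., 2026, Theorem 2).** *Under Assumption 1, fix $\mathbf x\in\operatorname{supp}p^\star$, a regular $\theta$, and steps $j<j+r<J$.*

*(i) Without a carry, freezing the trajectory does not change the derivative at $\theta$ of the loss of step $j+r$. If the non-regular parameters form a null set, this holds for almost every $\theta$.*

*(ii) With a carry, step $j$ contributes*

$$
G=(\partial_h\ell_{j+r})\,(\partial_h\phi_{j+r-1})\cdots(\partial_h\phi_{j+1})\,(\partial_\xi\phi_j)
$$

*to the truncated gradient of that loss if the two steps share a window, which requires $r\le W-1$. Otherwise it contributes nothing. With the selected sets frozen, $G$ is a real-analytic function of the parameter on $\mathbb R^n$. It is either identically zero or nonzero almost everywhere.*

*Proof.* (i) The selections are constant near a regular $\theta$, and the written tokens come from $\mathbf x$. The trajectory is therefore locally constant.

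(ii) The contribution of step $j$ is the derivative with respect to the parameter used in that step. By the chain rule, it is the displayed product, computed in the truncated chain. If the steps share a window, none of $\phi_j,\dots,\phi_{j+r-1}$ has been replaced. Otherwise one of them is constant, and its factor is zero.

Composition, differentiation, products and logarithms of positive functions preserve analyticity, so $G$ is real-analytic. A real-analytic function $\mathbb R^n\to\mathbb R$ that is not identically zero has a Lebesgue-null zero set (Mityagin, 2015). Apply this to the coordinates of $G$. ∎

### A.2 Sharpness of the constant

**Proposition 4 (Sharpness).** *Fix $\gamma\in[0,1)$, $C_h,C_L>0$ and an integer $N\ge2$. There are instances of Theorem 1 with $J/W=N$ in which the ratio of the excess KL to its bound is arbitrarily close to $1$.*

*Proof.* Take responses in $\{0,1\}^J$ with $J=NW$ and $u=1$, and let $p^\star$ be the point mass at the all-zero response. The parameter and the carry are scalars, with $\phi_j(\xi,h)=\gamma h+C_h\xi$. At the leftmost masked position, token $1$ has probability $\sigma(t+C_Lh-c\xi)$, where $\sigma$ is the logistic function, $t>0$, and $c$ is chosen below. All other positions are uniform on $\{0,1\}$. The loss of a step is either $\log(1+e^{t+C_Lh-c\xi})$ or $\log 2$, so Assumptions 1 and 2 hold.

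At $\theta=0$, all carries vanish and the leftmost masked position is strictly the most confident. Thus $0$ is regular. Moreover, $g_W(0)$ is affine in $c$ with slope $-J\sigma(t)\neq0$, so we can choose $c$ with $g_W(0)=0$.

Now detach the carries one at a time. All terms in the recursions for $a_j$ and $b_j$ are nonnegative, and each detached carry has a complete window on either side. At each detachment, therefore,

$$
a_k\ge C_h\frac{1-\gamma^W}{1-\gamma},\qquad b_k\ge\sigma(t)\,C_L\frac{1-\gamma^W}{1-\gamma}.
$$

Summing the changes gives $\mathcal L'(0)\ge\sigma(t)(1-\gamma^W)^2B(N-1)>0$. The gap $\Delta=\mathcal L(0)-\inf\mathcal L$ is thus positive, and it is finite because $\mathcal L\ge0$. The PL inequality holds at $0$ with equality for $\mu=\mathcal L'(0)^2/(2\Delta)$. With this $\mu$, the ratio in question is at least $\sigma(t)^2(1-\gamma^W)^4$. Let $t$ and $W$ tend to infinity. ∎

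## Appendix B Relation to the closest work

**PUMBA: from counting lags to counting stop-gradients.** Our use of regularity, the likelihood identity and the PL inequality follows Madeira et al. (2026). The simplification concerns the gradient comparison, which produces both $B$ and the dependence on $W$.

| | Madeira et al. (2026) | This paper |
|---|---|---|
| Quantity estimated | One term for each step and lag | One product $b_ka_k$ |
| Chain rule | Ordered products of arbitrary length | One-step recursions |
| Form of the truncated gradient | Surviving lags at each window position | Not needed |
| Source of $(1-\gamma)^{-2}$ | Two nested geometric series | Two independent inequalities $z\le C+\gamma z$ |
| Cases | First window and later windows | None |

**Gradient turnpikes: decay profiles and uniform bounds.** Schiller and Müller (2026) study general recurrent models whose state is also restarted at the beginning of a window. They allow individual steps to be expansive and assume Lipschitz derivatives. Their proof unrolls the adjoint, then unrolls the difference between the full and truncated adjoints, and finally sums the resulting decay profile over the window. They note that the error from the restart disappears when the initial state is exact, as it is here. Their method also locates the error within a window. Theorem 1 needs only its total size, and Proposition 3 supplies this without an error recursion or a sum over positions.
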